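# Exact parameter range and sharp last-iterate rates for a multiplier method with shifted exponential and barrier penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplier method of Castillo, Matioli and Quintana, which depends on two exponents $p,q$. The convex program has a Slater point and a nonempty compact solution set, the subproblems are solved exactly, and the penalty parameter stays between two positive constants. For the exponential, inverse barrier and logarithmic barrier penalties, let $a$ be $p-1$, $p-1-q/2$ and $p-1-q$, respectively. We prove that the primal limit points are optimal for all such programs and starting points if and only if $a>0$. The earlier condition $p+q\ge 2$ is therefore neither necessary nor sufficient. For $a>0$, the $k$-th primal iterate, without averaging, has constraint violation $O(k^{-\rho})$ and objective error $O(k^{-\sigma})$, where

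$$\rho=\min\Big\{\frac{2a}{1+a},\frac{1+a}{2a}\Big\},\qquad \sigma=\min\Big\{1,\frac{1+a}{2a}\Big\}.$$

Neither bound can be replaced by a faster prescribed rate. The rates extend to homogeneous updates that satisfy a one-sided inequality. For general penalties we give a sufficient condition for convergence.

**Key words:** Multiplier methods, proximal point methods, last-iterate rates, convex programming.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and write $g=(g_1,\dots,g_m)$. We are concerned with the problem

$$(P)\qquad f^*=\inf\{f(x): g(x)\le 0\}$$

and its dual

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x \ell(x,\mu),\qquad \ell(x,\mu)=f(x)+\langle\mu,g(x)\rangle .$$

Two assumptions are in force throughout:

- (A1) The solution set of (P) is nonempty and compact.
- (A2) Some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

**Remark 1:** Problem (D) has a solution $\mu^*$ with $d(\mu^*)=f^*$ [11, Theorem 28.2]. Since $d(\mu)\le\ell(\hat x,\mu)$, the upper level sets of $d$ in $\mathbb R^m_+$ are bounded. By (A1), so are the lower level sets of $\max\{f-f^*,g_1,\dots,g_m\}$ [11, Corollary 8.7.1].

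Castillo, Matioli and Quintana [3, Proposition 4.4] state that, if $p+q\ge2$, the primal iterates of their method are asymptotically feasible and have optimal limit points. They give no rate. We prove the following.

1. For any penalty in their family, this conclusion holds under condition (C) of Section 2 (Theorem 4.2).
2. If the update is homogeneous of degree $a>0$ and satisfies inequality (H) of Section 2, the rates in the abstract hold (Theorem 4.5). They are sharp already with two linear constraints (Theorem 5.3).
3. If the update is homogeneous of degree $a\le0$, the conclusion fails on some problem (Theorem 5.4). Thus the statement in [3] needs a correction when $q>0$.

For the classical exponential and modified barrier methods, the general primal convergence theorems concern averages of the iterates [6, 10, 15]. So do the primal rates for Bregman multiplier methods on general convex problems in [7, 16]. Convergence without averaging was obtained in [1, 2, 13] by tying the penalty parameters to the multipliers. With a quadratic proximal term, last-iterate rates follow from the monotonicity of the residuals [5], a property that is not available here. We know of no earlier sharp last-iterate rates for the present family.

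## 2 Primal method

We recall the method of [3]. The family $\mathcal F$ consists of the functions $\theta$ with domain $(-\infty,b)$, $0<b\le+\infty$, such that:

- ($\theta$1) $\theta$ is twice differentiable, strictly increasing and strictly convex.
- ($\theta$2) $\theta'(t)\to+\infty$ as $t\to b$.
- ($\theta$3) $\theta'(t)\to0$ as $t\to-\infty$.
- ($\theta$4) $\theta''\ge1/M$ on $[0,b)$ for some $M>0$.

Strict convexity is not listed in [3], but it is used in the proofs there. The conjugate $\varphi=\theta^*$ satisfies $\varphi'=(\theta')^{-1}$ on $(0,+\infty)$. For $p,q\in\mathbb R$ and positive scalars $c,\mu,r$, put

$$P(y,\mu,r)=\frac{r\mu^{p-q}}{c}\Big[\theta\Big(\frac{y}{r\mu^{p-1}}+\tilde y\Big)-\theta(\tilde y)\Big],\qquad \tilde y=\varphi'(c\mu^q).$$

**Algorithm 1.** Fix $0<\underline r<\bar r$ and $\mu^0\in\mathbb R^m_{++}$. For $k=1,2,\dots$, choose $r^{k-1}\in(\underline r,\bar r)$ and compute

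$$x^{k}\in\operatorname*{argmin}_x\Big\{f(x)+\sum_{i=1}^mP(g_i(x),\mu_i^{k-1},r^{k-1})\Big\},\qquad
\mu_i^{k}=\frac{\partial P}{\partial y}(g_i(x^{k}),\mu_i^{k-1},r^{k-1}).$$

As in [3], the minimizers are assumed to exist. Writing $y^k=g(x^k)$ and inverting the update, we obtain

$$y_i^k=r^{k-1}T(\mu_i^k,\mu_i^{k-1}),\qquad T(\nu,\mu)=\mu^{p-1}\big[\varphi'(c\mu^{q-1}\nu)-\varphi'(c\mu^q)\big].\tag{1}$$

The function $T$ is continuous, strictly increasing in $\nu$, and has the sign of $\nu-\mu$. It tends to $-\infty$ as $\nu\to0$. Our condition for convergence is

$$(C)\qquad \lim_{\delta\to0^+}\ \sup\{T(\nu,\mu):0<\mu\le\nu\le\delta\}=0 .$$

We call the update *homogeneous of degree* $a\in\mathbb R$ if

$$T(\nu,\mu)=\gamma_0\,\mu^a\,\tau(\nu/\mu),$$

where $\gamma_0>0$, $\tau$ is of class $C^2$ near $1$, and $\tau'(1)=1$. We absorb $\gamma_0$ into $r^k$ and so take $\gamma_0=1$. For the rates we assume $a>0$ and

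$$(H)\qquad \tau(\xi)\le\frac{\xi^a-1}{a}\quad\text{for all }\xi>0 .$$

Equivalently, $T(\nu,\mu)\le(\nu^a-\mu^a)/a$, so (H) implies (C). Kernel inequalities of this type appear in [1] with right-hand side $\xi-1$, and in [6] with $\log\xi$.

### 2.1 Examples

**Example 2.1.** Up to additive constants, the three penalties treated in [3] are the following.

| $\theta(t)$ | $\varphi'(\xi)$ | $a$ | $\tau(\xi)$ |
|---|---|---|---|
| $e^t$ | $\log\xi$ | $p-1$ | $\log\xi$ |
| $1/(b-t)$ | $b-\xi^{-1/2}$ | $p-1-q/2$ | $2(1-\xi^{-1/2})$ |
| $-\log(b-t)$ | $b-\xi^{-1}$ | $p-1-q$ | $1-\xi^{-1}$ |

In each row $\tau(\xi)\le\log\xi$, so (H) holds whenever $a>0$. The classical exponential method and Polyak's modified barrier methods [9] have $a=0$. The $M^2BF$ method of [8] is the last row with $p=q=1$, and has $a=-1$.

**Example 2.2.** Let $q=0$, and let $\theta\in\mathcal F$ be $C^3$ near $\tilde y$ with $\theta''(\tilde y)>0$. The update has degree $p-1$. If $\log\theta'$ is convex, then $\tau(\xi)\le\log\xi$ and (H) holds for $p>1$. If $\theta'$ is convex, then $\tau(\xi)\le\xi-1$ and (H) holds for $p\ge2$. The second case contains the quadratic-logarithmic penalty of [2].

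**Example 2.3.** Let $\theta\in\mathcal F$ be arbitrary. By ($\theta$4), $\varphi'(\xi)\le M\xi$ for all $\xi>0$. Hence, for $q\le0$ and $\mu\le1$,

$$T(\nu,\mu)\le cM\mu^{p+q-2}\nu+\mu^{p-1}|\varphi'(c)| .$$

So (C) holds when $p+q\ge2$ and $q\le0$.

**Remark 2:** For $q>0$, the proof of [3, Proposition 4.3] uses $\varphi''\le M$ at arguments that approach $0$ with the multiplier. No such bound holds, because $\varphi'(0^+)=-\infty$.

## 3 Dual method

### 3.1 The proximal point method

The function minimized in Algorithm 1 and the convex function $\ell(\cdot,\mu^k)$ have the same directional derivatives at $x^k$. Thus $x^k$ minimizes both. For $k\ge1$ and $\mu\ge0$ it follows that

$$d(\mu^k)=f(x^k)+\langle\mu^k,y^k\rangle,\qquad d(\mu)\le d(\mu^k)+\langle y^k,\mu-\mu^k\rangle .\tag{2}$$

Relations (1) and (2) express the proximal interpretation given in [3]. Define

$$e_k=f^*-d(\mu^k)\ge0,\qquad R_k=\langle y^k,\mu^k-\mu^{k-1}\rangle .$$

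The *length* of a scalar step from $\mu$ to $\nu$ is $s(\nu,\mu)=\sqrt{T(\nu,\mu)(\nu-\mu)}$. By (1),

$$R_k=r^{k-1}\sum_{i=1}^m s(\mu_i^k,\mu_i^{k-1})^2.\tag{3}$$

### 3.2 The length of a dual path

In this subsection the update has degree $a>0$ and satisfies (H). The letter $K$ denotes positive constants that depend only on $a$ and $\tau$. Put

$$\kappa=\max\{2,1+a\},\qquad \zeta(u)=\int_0^u\xi^{(a-1)/2}d\xi=\frac{2}{1+a}u^{(1+a)/2}.$$

**Lemma 3.1.** *Let $\nu,\mu>0$, $T=T(\nu,\mu)$ and $s=s(\nu,\mu)$.*

1) *If $\nu,\mu\in[z/2,2z]$ and $\epsilon=\max\{|\nu-z|,|\mu-z|\}/z$, then*
$$|T|\le(1+K\epsilon)z^{(a-1)/2}s,\qquad|\nu-\mu|\le(1+K\epsilon)z^{(1-a)/2}s.$$
2) $|T|\le\nu^{(a-1)/2}s+Ks^2/\nu$.
3) $\zeta(\mu)-\zeta(\nu)\le s$.
4) $T\le Ks^{2a/(1+a)}$ *if $a\le1$, and* $T\le\nu^{(a-1)/2}s$ *if $a\ge1$.*

**Proof:** We may assume $\nu\ne\mu$.

1) On $[1/4,4]$, the function $\tau(\xi)/(\xi-1)$ extends to a positive continuous function, and it equals $1+O(|\xi-1|)$. Hence $T/(z^{a-1}(\nu-\mu))$ and its reciprocal are at most $1+K\epsilon$. Both estimates follow.

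2) If $\mu\in[\nu/2,2\nu]$, use item 1) with $z=\nu$. Its second estimate gives $\epsilon\le K\nu^{-(1+a)/2}s$, which we insert in the first. Otherwise $\nu\le2|\nu-\mu|$, so $|T|\le2s^2/\nu$.

3) Only $\nu<\mu$ matters. By the Cauchy–Schwarz inequality and (H),
$$(\zeta(\mu)-\zeta(\nu))^2\le(\mu-\nu)\frac{\mu^a-\nu^a}{a}\le(\mu-\nu)|T|=s^2.$$

4) Only $\nu>\mu$ matters. For $a\le1$, (H) gives $T\le(\nu-\mu)^a/a$, so $T^{1+a}\le s^{2a}/a$. For $a\ge1$, it gives $T\le\nu^{a-1}(\nu-\mu)$, so $T^2\le\nu^{a-1}s^2$. $\square$

The next lemma follows one multiplier backwards in time from its latest value $u_0$. The coefficient $\kappa/4$ will determine the rate.

**Lemma 3.2.** *Let $u_0,\dots,u_t>0$. Put $z=u_0$, $Z=z^{(1+a)/2}$, $T_j=T(u_j,u_{j+1})$, $s_j=s(u_j,u_{j+1})$ and $S=\sum_{j<t}s_j$. Then*

$$\sum_{j<t}T_j(z-u_j)\le\frac\kappa4S^2+K\sum_{j<t}s_j^2+K\frac{\min\{S,Z\}^3}{Z}.\tag{4}$$

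**Proof:** Let $V(u)=\int_u^\infty[z-\xi]_+\xi^{a-1}d\xi$, so that $0\le V\le Z^2/a$. Call $j$ *exceptional* if $z<u_j<u_{j+1}$. All other indices satisfy a truncated form of the three-point inequality of [4]:

$$T_j(z-u_j)\le V(u_{j+1})-V(u_j).\tag{5}$$

Indeed, if $u_j\le z$, then (H) gives, for either order of the limits of integration,

$$T_j(z-u_j)\le\int_{u_{j+1}}^{u_j}(z-u_j)\xi^{a-1}d\xi\le\int_{u_{j+1}}^{u_j}[z-\xi]_+\xi^{a-1}d\xi .$$

If $u_j>z$ and $u_j\ge u_{j+1}$, the left side of (5) is nonpositive and the right side is nonnegative.

For an exceptional index the right side of (5) is zero. For $u>z$ we have

$$(u-z)u^{(a-1)/2}\le\frac\kappa2(\zeta(u)-\zeta(z)).$$

For $a\le1$ this holds because $\zeta'$ is nonincreasing. For $a\ge1$ it holds because $zu^{(a-1)/2}\ge z^{(1+a)/2}$. Items 2) and 3) of Lemma 3.1 now give, for exceptional $j$,

$$T_j(z-u_j)\le\frac\kappa2\,s_j\sum_{l<j}s_l+Ks_j^2 .$$

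Summing over all indices bounds the left side of (4) by $\frac\kappa4S^2+K\sum s_j^2+Z^2/a$. This proves (4) when $S\ge\eta Z$, where $\eta>0$ is a small constant depending only on $a$ and $\tau$.

Suppose $S<\eta Z$. Let $h\le t$ be the largest index with $u_0,\dots,u_h\in[z/2,2z]$. By item 1) of Lemma 3.1, $|u_j-z|\le KzS/Z$ for $j\le h$. Using item 1) again with this bound,

$$\sum_{j<h}T_j(z-u_j)\le\Big(1+K\frac SZ\Big)\sum_{j<h}s_j\sum_{l<j}s_l\le\frac12S^2+K\frac{S^3}{Z}.$$

Since $\kappa\ge2$, we are done if $h=t$.

Let $h<t$. For small $\eta$ we have $|u_h-z|\le z/4$, and item 3) gives $u_j<2z$ for all $j$. Hence $u_{h+1}<z/2$, and therefore

$$T_h(z-u_h)\le T_h(u_h-u_{h+1})=s_h^2,\qquad s_h^2\ge\tfrac14\tau(3/2)\,z\,u_{h+1}^a .$$

For $j>h$, item 3) gives $\zeta(u_j)\le\zeta(z/2)+\eta Z<\zeta(z)$. None of these indices is exceptional, so by (5)

$$\sum_{h<j<t}T_j(z-u_j)\le V(0)-V(u_{h+1})\le\frac{z\,u_{h+1}^a}{a}\le Ks_h^2 .$$

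Adding the three parts proves (4). $\square$

## 4 Convergence results

We begin with the dual ascent argument used in [2, 3], and then turn to the rates.

**Proposition 4.1.** *For $k\ge2$ we have $0\le R_k\le e_{k-1}-e_k$. Hence $\{e_k\}$ is nonincreasing, $\sum_k R_k<\infty$, and $\{\mu^k\}$ is bounded.*

**Proof:** Take $\mu=\mu^{k-1}$ in (2), and use (3) and Remark 1. $\square$

**Theorem 4.2.** *Let $\theta\in\mathcal F$, $p,q\in\mathbb R$ and $c>0$ satisfy (C). Then $[g_i(x^k)]_+\to0$ and $\mu_i^kg_i(x^k)\to0$ for all $i$, and $f(x^k)\to f^*$. The sequences $\{x^k\}$ and $\{\mu^k\}$ are bounded, and their limit points solve (P) and (D), respectively.*

**Proof:** First, (C) implies $T(\mu/2,\mu)\to0$ as $\mu\to0$. Indeed, by (1) this quantity is a constant multiple of $T(2\mu',\mu')$, where $\mu'=2^{-1/q}\mu$ if $q\ne0$ and $\mu'=\mu$ if $q=0$.

Fix $i$ and abbreviate $\nu=\mu_i^k$, $\mu=\mu_i^{k-1}$, $T=T(\nu,\mu)$. Proposition 4.1 gives $T\cdot(\nu-\mu)\to0$. To prove $[T]_+\to0$ and $\nu T\to0$, it suffices to consider subsequences along which $\nu$ and $\mu$ converge.

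- If the limits differ, then $T\to0$.
- If they are equal and positive, then $T\to0$ by continuity.
- If both are zero, then $[T]_+\to0$ by (C). Moreover $|T|\le|T(\mu/2,\mu)|$ when $\mu/2\le\nu\le\mu$, and $\nu|T|\le T\cdot(\nu-\mu)$ when $\nu<\mu/2$. So $\nu T\to0$.

This proves the first two assertions. By (2) and Remark 1,

$$f^*-\langle\mu^*,[y^k]_+\rangle\le f(x^k)=d(\mu^k)-\langle\mu^k,y^k\rangle\le f^*-\langle\mu^k,y^k\rangle .$$

Hence $f(x^k)\to f^*$ and $d(\mu^k)\to f^*$. Remark 1 shows that $\{x^k\}$ is bounded. The limit points are optimal because $f,g$ are continuous and $d$ is upper semicontinuous. $\square$

For the rest of this section the update has degree $a>0$ and satisfies (H). Let $N$ bound the entries of $\mu^*$ and of all $\mu^k$. The letter $C$ denotes positive constants that depend only on $m,a,\tau,\underline r,\bar r,N$ and $e_1$.

**Proposition 4.3.** *We have $e_k\le C/k$ for all $k\ge1$.*

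**Proof:** By (1) and (2),

$$\frac{e_l}{\bar r}\le\sum_{i=1}^mT(\mu_i^l,\mu_i^{l-1})(\mu_i^*-\mu_i^l).$$

Sum over $k<l\le2k$. By (H), the terms containing $\mu_i^*$ are bounded by a telescoping sum, and contribute at most $mN^{1+a}/a$. By item 2) of Lemma 3.1, the other terms contribute at most

$$C\sum_{k<l\le 2k}\big(\sqrt{R_l}+R_l\big)\le C\big(\sqrt{ke_k}+e_1\big).$$

Thus $2k\,e_{2k}\le C(1+\sqrt{ke_k})$. It follows that $ke_k$ is bounded along the powers of two, and by monotonicity for all $k$. $\square$

This gives only $R_k\le C/k$. To do better, we compare the earlier iterates with $\mu^k$ instead of $\mu^*$. Using an iterate as the comparison point is a known device in last-iterate analysis [12].

**Proposition 4.4.** *We have $R_k\le Ck^{-\kappa/(\kappa-1)}$ for all $k\ge2$.*

**Proof:** Fix $k$ with $R_k>0$. For $0\le j\le k-2$ and $0\le t\le k-1$, put

$$\lambda_j=\frac1{r^{k-j-1}},\quad s_j=\sqrt{\lambda_jR_{k-j}},\quad S_t=\sum_{j<t}s_j,\quad G_t=\sum_{j<t}R_{k-j},\quad\Psi_t=\sum_{j<t}\lambda_jG_j .$$

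By Proposition 4.1 and (2),

$$\lambda_jG_j\le\lambda_j\big(d(\mu^k)-d(\mu^{k-j})\big)\le\sum_{i=1}^mT(\mu_i^{k-j},\mu_i^{k-j-1})(\mu_i^k-\mu_i^{k-j}).$$

Sum over $j<t$ and apply Lemma 3.2 to each coordinate. By (3) and Minkowski's inequality, the squared lengths of the $m$ coordinate paths add up to at most $S_t^2$. With $Z_i=(\mu_i^k)^{(1+a)/2}$, we obtain a constant $C_1$ such that

$$\Psi_t\le\frac\kappa4S_t^2+C_1G_t+C_1E(S_t),\qquad E(S)=\sum_{i=1}^m\frac{\min\{S,Z_i\}^3}{Z_i}.\tag{6}$$

Define

$$Y_t=\frac\kappa2S_t^2-\Psi_t+C_1G_t+C_1E(S_t).$$

Since $E(S)\le mS^2$ and $G_t\le\bar rS_t^2$, inequality (6) gives

$$Y_t\ge\frac\kappa4S_t^2,\qquad\Psi_t\le CY_t,\qquad Y_1\le CG_1.\tag{7}$$

We now bound the growth of $Y$. Let $j\ge1$ and $D_j=G_{j+1}-G_j=s_j^2/\lambda_j$. Then

$$Y_{j+1}-Y_j=(\kappa S_js_j-\lambda_jG_j)+\frac\kappa2s_j^2+C_1D_j+C_1\big(E(S_{j+1})-E(S_j)\big).$$

By the arithmetic-geometric mean inequality and (7),

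$$\kappa S_js_j-\lambda_jG_j\le\frac{\kappa^2S_j^2s_j^2}{4\lambda_jG_j}\le\kappa Y_j\frac{D_j}{G_j}.$$

The nonnegative numbers

$$\eta_j=\sum_{i=1}^m\frac{\min\{S_{j+1},Z_i\}-\min\{S_j,Z_i\}}{Z_i}$$

have sum at most $m$, and

$$E(S_{j+1})-E(S_j)\le3\eta_jS_{j+1}^2\le6\eta_j(S_j^2+s_j^2)\le C\eta_jY_j+CD_j .$$

Using $1+\kappa D_j/G_j\le(G_{j+1}/G_j)^\kappa$, we conclude that

$$\frac{Y_{j+1}}{G_{j+1}^\kappa}\le(1+C\eta_j)\frac{Y_j}{G_j^\kappa}+C\frac{D_j}{G_{j+1}^\kappa}.$$

The product of the factors $1+C\eta_j$ is at most $e^{Cm}$. Also $\sum_{j\ge1} D_j/G_{j+1}^\kappa\le\int_{G_1}^\infty\xi^{-\kappa}d\xi$. Together with (7), this yields

$$\Psi_t\le CG_t^\kappa G_1^{1-\kappa}\qquad(1\le t\le k-1).\tag{8}$$

For $2t\le k-1$ we have $tG_t\le\bar r\,\Psi_{2t}$. Put $\Gamma_t=G_t/(G_1t^{1/(\kappa-1)})$. Then (8) gives $\Gamma_t\le C_2\Gamma_{2t}^\kappa$ for a constant $C_2\ge1$. Since $\Gamma_1=1$, induction shows that $\Gamma_t\ge C_2^{-1/(\kappa-1)}$ for every power of two $t\le k-1$.

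Choose such a $t$ with $k/4<t\le k/2$. By Propositions 4.1 and 4.3,

$$R_k=G_1\le Ct^{-1/(\kappa-1)}G_t\le Ct^{-1/(\kappa-1)}e_{k-t}\le Ck^{-\kappa/(\kappa-1)}.\qquad\square$$

**Theorem 4.5.** *Suppose that the update is homogeneous of degree $a>0$ and satisfies (H). Let*

$$\rho=\min\Big\{\frac{2a}{1+a},\frac{1+a}{2a}\Big\},\qquad \sigma=\min\Big\{1,\frac{1+a}{2a}\Big\}.$$

*Then the conclusions of Theorem 4.2 hold and, for all $k\ge2$ and all $i$,*

1) $[g_i(x^k)]_+\le Ck^{-\rho}$,
2) $|\mu_i^kg_i(x^k)|\le Ck^{-\sigma}$,
3) $|f(x^k)-f^*|\le Ck^{-\sigma}$.

**Proof:** Theorem 4.2 applies because (H) implies (C). Since $\kappa/(\kappa-1)=2\sigma$, Proposition 4.4 and (3) give $s(\mu_i^k,\mu_i^{k-1})\le Ck^{-\sigma}$. Items 4) and 2) of Lemma 3.1 then prove 1) and 2), respectively. Finally, $f(x^k)-f^*=-e_k-\langle\mu^k,y^k\rangle$, so 3) follows from 2) and Proposition 4.3. $\square$

**Remark 3:** Both exponents equal $1$ only at $a=1$. This degree includes the exponential and quadratic-logarithmic penalties with $p=2$, $q=0$. The constant $C$ depends on $m$, and we do not claim a dimension-free bound.

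## 5 Sharpness results

In this section the update is homogeneous of degree $a\in\mathbb R$. We prescribe the iterates first and then build a problem that generates them. This is the classical interpolation of subgradients [11, Theorem 24.8], used for worst-case analysis in [14]. The resulting problems have linear constraints and a Lipschitz objective, which need not be smooth.

We take $r^k\equiv1$. Any other constant value $r$ is covered by multiplying all $y^k$ and $\delta_k$ below by $r$.

### 5.1 Prescribing the iterates

A *run* is a bounded sequence $\{\mu^k\}_{k\ge0}$ in $\mathbb R^m_{++}$. Its *slopes* are $y_i^k=T(\mu_i^k,\mu_i^{k-1})$. The run is *admissible* if there are numbers $\delta_k$ such that

$$\Sigma(k,l):=\delta_k-\delta_l+\langle y^k,\mu^l-\mu^k\rangle\ge0\qquad\text{for all }k,l\ge1 .$$

**Lemma 5.1.** *For an admissible run, let $g(x)=x$ and $f(x)=\sup_{l\ge1}\{\delta_l-\langle\mu^l,x\rangle\}$ on $\mathbb R^m$. Then (A1) and (A2) hold, and Algorithm 1 started at $\mu^0$ generates this run, with $x^k=y^k$.*

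**Proof:** Since $\Sigma(1,l)\ge0$, the numbers $\delta_l$ are bounded above. So $f$ is finite, convex and Lipschitz. Assumption (A2) is clear. Assumption (A1) holds because $f(x)\ge\delta_1-\langle\mu^1,x\rangle$ makes $f$ coercive on $\{x\le0\}$.

At $x=y^k$ the supremum is attained for $l=k$, so $-\mu^k\in\partial f(y^k)$. By (1), the gradient of the penalty term at $y^k$ is $\mu^k$. Thus $y^k$ solves the $k$-th subproblem, and it is the only solution by strict convexity. $\square$

We often specify a coordinate by its slopes. The equation $T(\nu,\mu)=y$ is solvable if $y\le0$ or if $y\mu^{-a}$ is small, and

$$\nu-\mu=y\mu^{1-a}(1+o(1))\quad\text{as }y\mu^{-a}\to0,\text{ equivalently as }\nu/\mu\to1.\tag{9}$$

In particular, consider a coordinate that starts at $1$ and has nonnegative slopes with a sufficiently small sum. It stays in $[1,2]$, and a slope $y$ increases it by an amount between $y/K$ and $Ky$.

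A convenient choice of the numbers $\delta_k$ is $\delta_{h+1}-\delta_h=\frac12\langle y^h+y^{h+1},\mu^{h+1}-\mu^h\rangle$. Expanding $\Sigma(h,l)-\Sigma(h+1,l)$ then gives

$$\Sigma(k,l)=\sum_{h\in I(k,l)}J(h,l),\qquad J(h,l)=\pm\Big\langle y^h-y^{h+1},\ \mu^l-\frac{\mu^h+\mu^{h+1}}2\Big\rangle.\tag{10}$$

Here $I(k,l)=\{h:\min\{k,l\}\le h<\max\{k,l\}\}$. The sign is $+$ for $l>h$ and $-$ for $l\le h$.

Call a coordinate $u$ a *driver* if its slopes $y_u^k$ have constant sign and nonincreasing absolute value. A driver is monotone, and its contribution to $J(h,l)$ is

$$|y_u^h-y_u^{h+1}|\,\Big|u_l-\frac{u_h+u_{h+1}}2\Big|\ \ge\ B_h:=\frac12|y_u^h-y_u^{h+1}|\,|u_{h+1}-u_h| .$$

Using the numbers $\delta_k$ of the driver alone, we see that a run $(u,v)$ is admissible whenever

$$y_v^k(v_k-v_l)\le\sum_{h\in I(k,l)}B_h\qquad\text{for all }k,l\ge1.\tag{11}$$

### 5.2 The rates cannot be improved

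**Lemma 5.2.** *Let $0\le a\le1$. There is $c_0>0$ with the following property. For every positive sequence $\varepsilon_k\to0$, some admissible run $(u,v)$ with bounded slopes and $u_k\ge1$ satisfies, for infinitely many $k$,*

$$y_u^k\ge\varepsilon_k/k,\qquad y_v^k\ge c_0\,(y_u^k)^{2a/(1+a)} .$$

**Proof:** Put $w_j=2^{-j}$, $\vartheta=2^{-(1+a)/6}$ and $\gamma_j=A\vartheta^{3j}$, so that $\gamma_j^2=A^2w_j^{1+a}$. Start at $(1,w_{j_0})$. Stage $j\ge j_0$ consists of:

- $n_j\ge1$ steps with $y_u=\gamma_j$ and $v=w_j$;
- one step with $y_u=\vartheta\gamma_j$ that moves $v$ to $2w_j$;
- one step with $y_u=\vartheta^2\gamma_j$ that moves $v$ to $w_{j+1}$.

Take $n_j=1$, except along a sequence $j_1<j_2<\cdots$, where $n_{j_i}=\lceil\eta2^{-i}/\gamma_{j_i}\rceil$. For any given $A$, the slopes of $u$ have a small sum if $\eta$ is small and $j_0$ is large. Thus $u$ is a driver with values in $[1,2]$.

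Assign to stage $j$ the three changes of $y_u$ before, between and after its last two steps. Each has $B_h\ge A^2w_j^{1+a}/K$.

We check (11). The slope $y_v^k$ vanishes unless $k$ is one of the last two steps of some stage $j$. For such a $k$ and any $l\ne k$, let $j'$ be the smaller of $j$ and the stage of $l$. Then $|y_v^k|\le Kw_{j'}^a$ and $|v_k-v_l|\le2w_{j'}$. Moreover, $I(k,l)$ contains a change assigned to stage $j'$. So (11) holds once $A$ exceeds a constant depending only on $a$ and $\tau$.

At the step $k$ that doubles $v$ in stage $j$, we have $y_v^k=\tau(2)w_j^a$. This is a fixed positive multiple of $(y_u^k)^{2a/(1+a)}$. For $j=j_i$ we also have $k\ge n_{j_i}$, so $y_u^k\ge\vartheta\eta2^{-i}/k$. This exceeds $\varepsilon_k/k$ if $j_i$ is chosen large enough. $\square$

**Theorem 5.3.** *Suppose that $a>0$ and (H) holds, and let $\varepsilon_k\to0$ be positive. There are a problem with $m=n=2$ satisfying (A1) and (A2), and a starting point, such that for infinitely many $k$*

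$$g_2(x^k)\ge\varepsilon_kk^{-\rho}\qquad\text{and}\qquad f^*-f(x^k)\ge\varepsilon_kk^{-\sigma}.$$

**Proof:** By (2), $f^*-f(x^k)\ge\langle\mu^k,y^k\rangle$. For $a\le1$, it therefore suffices to apply Lemmas 5.1 and 5.2 with the sequence $\max\{\varepsilon_k,(\varepsilon_k/c_0)^{1/\rho}\}$.

Let $a>1$, so that $\rho=\sigma=(1+a)/(2a)$. Start at $(u,v)=(1,1)$. Suppose that stage $j$ begins with $u=U_j$. Choose a small $\gamma_j<U_j^a/(6a)$, with $\gamma_j\le\gamma_{j-1}/2$ if $j>1$. Apply the slopes $(-\gamma_j,0)$ until $u^a\le3a\gamma_j$ for the first time. This happens, since a positive limit of $u$ would force its slopes to tend to zero.

By (H), each of these steps lowers $u^a$ by at most $a\gamma_j$. So there are at least $U_j^a/(2a\gamma_j)$ of them, and at the end $u^a>2a\gamma_j$.

Close the stage with one step, of index $k_j$, with slopes $(-\gamma_j/2,\ c_1\gamma_j^\sigma)$. In this step $\tau(u_{k_j}/u_{k_j-1})\le-1/(6a)$, so $u$ drops by at least $\gamma_j^{1/a}/K$. Thus $u$ is a driver and $B_{k_j-1}\ge\gamma_j^{2\sigma}/K$.

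For small $c_1$, the coordinate $v$ is nondecreasing and stays in $[1,2]$. In (11) only the case $k=k_j>l$ needs checking. There

$$y_v^k(v_k-v_l)\le Kc_1^2\sum_{i:\ l<k_i\le k}\gamma_i^{2\sigma}\le\sum_{h\in I(k,l)}B_h,$$

provided that $c_1$ is a sufficiently small constant. So the run is admissible.

At $k=k_j$ we have $u_k|y_u^k|\le K\gamma_j^{2\sigma}$. For small $\gamma_j$, both $y_v^k$ and $\langle\mu^k,y^k\rangle$ are therefore at least

$$\frac{c_1}2\gamma_j^\sigma\ge\frac{c_1}2\Big(\frac{U_j^a}{2a}\Big)^\sigma k_j^{-\sigma}.$$

The number $U_j$ is fixed before $\gamma_j$ is chosen, and $k_j\to\infty$ as $\gamma_j\to0$. Hence the right side exceeds $\varepsilon_{k_j}k_j^{-\sigma}$ if $\gamma_j$ is small enough. Lemma 5.1 completes the proof. $\square$

### 5.3 The degree must be positive

**Theorem 5.4.** *Suppose that $a\le0$. There are a problem satisfying (A1) and (A2), and a starting point, for which $\{x^k\}$ is bounded and has an infeasible limit point.*

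**Proof:** For $a=0$, use Lemmas 5.1 and 5.2. Now let $\alpha=-a>0$ and $\pi_k=(\alpha k)^{-1-1/\alpha}$.

If a coordinate $u$ has constant slope $-\gamma<0$ from some step on, it decreases to $0$. By (9), the increments of $u^{-\alpha}$ tend to $\alpha\gamma$. Hence

$$u_k\sim(\alpha\gamma k)^{-1/\alpha},\qquad u_k^{1+\alpha}\sim\gamma^{-1-1/\alpha}\pi_k.\tag{12}$$

We first construct a run with bounded slopes, and indices $k_1<k_2<\cdots$, such that

$$J(h,l)\ge0\ \text{ for all }h,l,\qquad J(h,l)\ge30\pi_{k_j}\ \text{ for }h\in\{k_j-1,k_j\}\text{ and all }l.\tag{13}$$

Each $k_j$ may be taken as large as we wish once the earlier part of the run is fixed.

*Step 1: proof of (13) for $\alpha\le1$.* Put $\gamma_j=4^{-j}$. Take a driver with slope $-\gamma_j$ for $k_{j-1}<k<k_j$, where $k_0=0$, and with slope $-\gamma_j/2$ at $k_j$. By (9) and (12), as $k_j\to\infty$, both $B_{k_j-1}$ and $B_{k_j}$ are at least

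$$\big(\tfrac1{32}-o(1)\big)\gamma_j^{1-1/\alpha}\pi_{k_j}.$$

Since $\gamma_j^{1-1/\alpha}\ge1$, a run made of $1000$ copies of this driver satisfies (13).

*Step 2: proof of (13) for $\alpha>1$.* Now $k^2\pi_k\to\infty$. We use two coordinates $u,v$, both starting at $1$. The slope of the driver $u$ starts at $-1$ and is halved exactly when the slope of $v$ changes.

The coordinate $v$ stays in $(0,2]$. It is constant outside a sequence of *events*, which alternately lower and raise it. For an event that starts after step $k$, the rules are:

- *Lowering.* Given $\Lambda>2$, use $y_v=-\eta$ with $\eta=2\Lambda^\alpha/k$ until $v\le1/\Lambda$. Then return to $y_v=0$.
- *Raising.* Use $y_v=\eta$ with $\eta=32\sqrt{\pi_k}$ until $v\ge1$. Then take one step with $y_v=\eta/2$, whose index is the next $k_j$, and one step with $y_v=\eta/4$. Then return to $y_v=0$.

By (9), each step changes $v^{-\alpha}$ by $-\alpha y_v(1+o(1))$. So for large $k$ the event ends before step $2k$. We space the events so that no other event meets the *window* $[k/2,3k]$.

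Let $-\gamma$ be the slope of $u$ before the event. It depends only on the number of earlier events. For large $k$, (9) and (12) give $u\ge(4\alpha\gamma k)^{-1/\alpha}$ in the window, where also $|y_u|\ge\gamma/16$.

Let $h$ be an index of this event at which the slopes change. At indices without a change, $J(h,l)=0$. By (9), the driver contributes to $J(h,l)$ at least

$$c_2\pi_k\,|l-h-\tfrac12|\ \text{ for }l\text{ in the window},\qquad c_2k\pi_k\ \text{ for all other }l,\tag{14}$$

where $c_2>0$ depends only on $\alpha$ and $\gamma$.

Outside the window, the contribution of $v$ is at least $-2\eta$, and $\eta=o(k\pi_k)$. So $J(h,l)\ge30\pi_k$ there when $k$ is large. For $l$ in the window there are three cases.

(a) In a lowering event, the steps of $v$ have size $O(\eta)$. Its contribution is $O(k^{-2})|l-h-\frac12|$, which (14) absorbs for large $k$.

(b) At the last three changes of a raising event, $y_v$ decreases, and $v$ is nondecreasing in the window. So $v$ contributes a nonnegative amount. For $h\in\{k_j-1,k_j\}$, this amount is at least $(1-o(1))\eta^2/32$, which exceeds $30\pi_k\ge30\pi_{k_j}$.

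(c) At the first change of a raising event, $v$ contributes $-\eta|v_l-\bar v|$, where $\bar v=(v_h+v_{h+1})/2$. While $v\le2/\Lambda$, its steps are at most $K\Lambda^{-1-\alpha}\eta$. It needs at least $\Lambda^\alpha/(K\eta)$ steps to exceed $2/\Lambda$, and it never exceeds $2$. Therefore

$$\eta|v_l-\bar v|\le K\Lambda^{-\alpha}\eta^2\,|l-h-\tfrac12|=1024K\Lambda^{-\alpha}\pi_k\,|l-h-\tfrac12| .$$

The constant $c_2$ of this event is known in advance. We choose $\Lambda$ in the preceding lowering event so that $1024K\Lambda^{-\alpha}\le c_2$. Then (14) absorbs this contribution too, and (13) follows.

*Step 3: the infeasible iterates.* Add two coordinates $w,w'$, both starting at $1$. Give them slopes $(-1,-1)$ at all steps other than $k_j$ and $k_j+1$. At step $k_j$ use the slopes $(1,-3)$. At step $k_j+1$ move both coordinates to the common value $\nu$ determined by

$$T(\nu,w_{k_j})+T(\nu,w'_{k_j})=-2 .$$

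By continuity and monotonicity, $\nu$ exists and lies between $w''$ and $w_{k_j}$, where $T(w'',w'_{k_j})=-2$.

By (9) and (12), $w_{k_j}-w'_{k_j}\sim4\pi_{k_j}$ and $w_{k_j}-w''\sim6\pi_{k_j}$. For large $k_j$ it follows that $-7\le T(\nu,w_{k_j})\le0$. So the slopes of the pair always have the form $(-1+\omega_k,-1-\omega_k)$ with $|\omega_k|\le6$. The difference $\Delta_k=w_k-w'_k$ vanishes except at the indices $k_j$, where $0<\Delta_{k_j}\le5\pi_{k_j}$.

Add $-(w_k+w_k')$ to the numbers $\delta_k$ of the run in (13). This changes $\Sigma(k,l)$ by

$$\omega_k(\Delta_l-\Delta_k)\ge-6\sum_{h\in I(k,l)}|\Delta_{h+1}-\Delta_h| .$$

By (10) and (13), the enlarged run is admissible. Its slopes are bounded, and the slope of $w$ equals $1$ at every $k_j$. Lemma 5.1 gives the required problem. $\square$

**Corollary 5.5.** *Let $\theta$ be one of the three penalties of Example 2.1, with $c>0$ and $p,q\in\mathbb R$. The conclusions of Theorem 4.2 hold for every problem satisfying (A1) and (A2), and every sequence generated by Algorithm 1, if and only if*

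- $p>1$ *for the exponential penalty,*
- $p-q/2>1$ *for the inverse barrier,*
- $p-q>1$ *for the logarithmic barrier.*

*In these cases the rates of Theorem 4.5 hold, and those for the constraint violation and the objective error are sharp in the sense of Theorem 5.3.*

**Proof:** Combine Example 2.1 with Theorems 4.5, 5.3 and 5.4. $\square$

For instance, all three penalties converge for $(p,q)=(3/2,0)$, although $p+q<2$. The logarithmic barrier can fail for the pairs $(2,1)$, $(1,1)$ and $(2.5,2)$ discussed in [3], although each has $p+q\ge2$. For nonhomogeneous updates we have shown only that (C) is sufficient.
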